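# Global Convergence of Reweighted Distance Distribution Matching for Random Points on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Dokmanić recover a point set from its unlabeled pairwise distances by fitting the distance distribution with projected gradient descent, and they prove convergence inside a ball around the solution. We replace that ball by the whole feasible set, for random points on a line and a reweighted least-squares loss. Each cell of a grid is occupied independently with probability at most a small absolute constant, so the number of points may be proportional to the number of cells. The distance counts are exact, and a stretch at each end of the grid, containing polylogarithmically many points, is anchored to its true values. With fixed weights that favor long distances, the loss is then star-convex on the feasible set with high probability. Its only stationary point is the solution, and projected gradient descent converges linearly from every feasible initialization. With a diagonal scaling, polynomially many iterations give exact recovery. The anchors can be computed or enumerated in polynomial time. We also show that the weights cannot simply be dropped: for very sparse random sets, the original loss has a spurious local minimum on the same feasible set.

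**Index terms**— unassigned distance geometry problem, turnpike problem, nonconvex optimization, star-convexity, global convergence.

## 1 Introduction

In the unassigned distance geometry problem we are told which distances occur among $N$ unknown points, and how often, but not which pair produced which distance. For points on a line this is the turnpike problem. It appears in at least two settings.

- In restriction site mapping, a partial digest of a DNA molecule reports the fragment lengths between all pairs of cutting sites [2].
- In Fourier phase retrieval, the intensities of a binary signal determine its autocorrelation, which is the distance histogram of its support [5].

Huang and Dokmanić [1] encode the points by an indicator vector, relax it to a polytope, and minimize the misfit between the predicted and observed histograms. The loss is nonconvex, and their guarantee applies only once an iterate is close to the solution. We ask whether the loss can be chosen so that the starting point does not matter.

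### 1.1 Prior work

The closest result is Theorem 3.2 of [1]. For the squared Euclidean loss, it shows that a suitable projected gradient step contracts the error inside a ball around a solution. The radius is proportional to $\sqrt{\lambda(E)}$, where $\lambda(E)>0$ is the value of a quadratic program built from that solution. The theorem covers every configuration, but gives no way to reach the ball. The journal version, which treats lines and loops, leaves a guarantee for its spectral initializer open.

Other approaches to the turnpike problem include backtracking [2], polynomial factorization [3], semidefinite relaxation [4], and optimization methods for uncertain distances [6, 7]. Jaganathan, Oymak and Hassibi [5] give a combinatorial algorithm that recovers $O(M^{1/2-\epsilon})$ random points in $M$ cells without using multiplicities. For the periodic problem, Zhang and Zhang [8] prove stability of signals on a given random support, with quantitative bounds for supports of size up to order $\sqrt M$. Global landscape results are known for phase retrieval with Gaussian measurements [9], where the randomness lies in the measurement operator. Here the operator is deterministic. We know of no earlier guarantee that a gradient method solves the turnpike problem from an arbitrary initialization.

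Several of our ideas have precedents. Working inward from the longest distances underlies backtracking and recursive phase retrieval [10]. A known reference makes phase retrieval linear in holography [11]. Nonnegativity controls the total error mass in sparse recovery [12]. Our covering argument is Maurey's empirical method [13], which Rudelson and Vershynin used for restricted isometries [14].

### 1.2 Proposed approach

We keep the relaxation of [1] and make two changes. We anchor the first and last $m$ cells, extending the two anchor points of [1]. We also multiply the residual at distance $K-d$, where $K$ is the largest distance, by $d^{-2\ln d}$.

Suppose that the interior cells are occupied independently with probability $p\le p_0$, that the counts are exact, and that $m\le K/4$ and $pm\ge\ln^{20}m$ with $m\ge3$. Theorem 3.2 shows that, with probability at least $1-(pm)^{-1/8}$, the reweighted loss $J$ and the solution $x^*$ satisfy

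$$\langle\nabla J(x),x-x^*\rangle\ge J(x)>0\qquad\text{for every feasible }x\ne x^*.$$

Thus $J$ is star-convex in the sense of [15], and the convergence neighborhood is the entire feasible set. The step size and the rate are explicit and depend only on $N$ and $K$.

The weights work for the following reason. An error $j$ cells from an end enters the residual linearly from $d=j$ onward. It can be multiplied by an error at least as far from the other end only when $d\ge2j$, where the weight is smaller by a power of $j$. So the quadratic part of the residual is negligible everywhere, provided that the linear part is bounded below. Proving that lower bound at constant density is the main task.

The guarantee is global, but it is narrower than that of [1] in other respects: it concerns random sets, one dimension, and a modified loss. Proposition 3.5 shows that it is false for the original loss.

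## 2 Reweighted distance distribution matching

Number the cells $0,\dots,K$. Let $x^*\in\{0,1\}^{K+1}$ be the indicator of the points, with $x_0^*=x_K^*=1$ and $\|x^*\|_1=N$. Any vector $x$ can be read from the left or from the right:

$$x^{\mathsf L}_j=x_j,\qquad x^{\mathsf R}_j=x_{K-j}\qquad(0\le j\le K).$$

Both sequences are zero at other indices. With $*$ denoting convolution on $\mathbb Z$, put

$$G_d(x)=(x^{\mathsf L}*x^{\mathsf R})_d,\qquad F_d=G_d(x^*)\qquad(0\le d\le K).\tag{2.1}$$

Then $F_d$ is the number of pairs at distance $K-d$, and $F_K=N$.

The *depth* of cell $i$ is $\Delta(i)=\min(i,K-i)$. Cells of depth less than $m$ are *anchored* and the others are *free*. The feasible set is

$$\mathcal S=\{x\in[0,1]^{K+1}:\ \|x\|_1=N,\ \ x_i=x_i^*\text{ whenever }\Delta(i)<m\}.$$

Fix any integer $D\in[0.6K,K]$. Our problem is

$$\min_{x\in\mathcal S}\ J(x)=\tfrac12\|G(x)-F\|_\omega^2,\qquad \|r\|_\omega^2=\sum_{d=m}^{D}\omega(d)^2r_d^2,\qquad\omega(d)=d^{-2\ln d}.\tag{2.2}$$

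**Assumption A.** The entries $x_1^*,\dots,x_{K-1}^*$ are independent Bernoulli variables with mean $p\in(0,p_0]$. The anchor depth satisfies $3\le m\le K/4$ and $q:=pm\ge\ln^{20}m$.

The letter $C$ denotes absolute constants that may change from line to line. The absolute constant $p_0$ is chosen last. Assumption A gives $m>1/p\ge1/p_0$, so we may take $m$ and $q$ as large as needed. For small $p$, the value $m=\lceil p^{-1}\ln^{21}(1/p)\rceil$ is admissible whenever it is at most $K/4$.

### 2.1 Matching measures via projected gradient descent

For $h$ supported on the free cells, let $\|h\|_\nu^2=\sum_i\nu_i^2h_i^2$. We consider two metrics, each with a constant $\rho$:

- **Scaled:** $\nu_i=\omega(\Delta(i))$ and $\rho=1$.
- **Euclidean:** $\nu_i=1$ and $\rho=\omega(K/2)$.

Starting from any $x^{(0)}\in\mathcal S$, we update the free coordinates by

$$x^{(k+1)}=\mathcal P_\nu\big(x^{(k)}-\eta\,\mathrm{diag}(\nu)^{-2}\nabla J(x^{(k)})\big),\tag{2.3}$$

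where $\mathcal P_\nu$ is the projection onto $\mathcal S$ in $\|\cdot\|_\nu$. The Euclidean choice is the update of [1]. In either metric, the projection of $y$ clips $y_i-\lambda/\nu_i^2$ to $[0,1]$, with the scalar $\lambda$ determined by the mass constraint. An iteration therefore costs a few convolutions and one sort.

### 2.2 Finding the anchors

When $p$ is small, the anchors can be read from the longest distances with the intersection step of [5]. Let $\mathcal Y=\{d<2m:F_d>0\}$ and proceed as follows.

1. Let $s$ be the least positive element of $\mathcal Y$, and put $\hat B=\{d<m:\ d,\,d+s\in\mathcal Y\}$.
2. Let $s'$ be the least positive element of $\hat B$, and put $\hat A=\{d<m:\ d,\,d+s'\in\mathcal Y\}$.

**Lemma 2.1.** Under Assumption A, with probability at least $1-Cpq^4-Ce^{-q}$, the sets $\hat A$ and $\hat B$ are the depths of the anchored points at the left and right ends of $x^*$ or of its reflection.

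**Proof.** See Appendix A.1.

When $p$ is not small enough for this lemma, $m$ can be taken logarithmic in $K$ and all anchor patterns can be tried (Corollary 3.3).

## 3 Convergence to the global optimum

### 3.1 Noiseless recovery

Write $a^{\mathsf L},a^{\mathsf R}$ for the two readings of $x^*$. With $h=x-x^*$, the residual is

$$G(x)-F=\mathcal Ah+\mathcal Qh,\qquad\mathcal Ah=a^{\mathsf R}*h^{\mathsf L}+a^{\mathsf L}*h^{\mathsf R},\qquad\mathcal Qh=h^{\mathsf L}*h^{\mathsf R}.\tag{3.1}$$

We measure errors on the free cells by

$$\|h\|_u=\sum_iu(\Delta(i))\,|h_i|,\qquad u(d)=\omega(d)/d.$$

The following lemma takes the place of the inequality $\lambda(E)>0$ in [1].

**Lemma 3.1.** Under Assumption A, the following holds with probability at least $1-q^{-1/8}$. Every $h$ that vanishes on the anchored cells and is nonnegative wherever $x_i^*=0$ satisfies

$$\|h\|_u\le C\sum_{m\le d\le0.6K}u(d)\,|(\mathcal Ah)_d|.\tag{3.2}$$

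**Proof.** See Appendices A.2 and A.3.

We can now state the main theorem.

**Theorem 3.2.** Under Assumption A, the following statements hold on the event of Lemma 3.1, and hence with probability at least $1-q^{-1/8}$.

(a) For every $x\in\mathcal S$,

$$\langle\nabla J(x),x-x^*\rangle\ \ge\ J(x)\ \ge\ \tfrac29\|x-x^*\|_u^2.\tag{3.3}$$

In particular, $x^*$ is the only stationary point of $J$ on $\mathcal S$.

(b) For either metric, every step size $0<\eta\le1/(8N^2)$, and **every** $x^{(0)}\in\mathcal S$, the iterates (2.3) satisfy

$$\|x^{(k)}-x^*\|_\nu^2\le\mu^k\,\|x^{(0)}-x^*\|_\nu^2,\qquad\mu=1-\frac{\eta\rho^2}{2K^2}.\tag{3.4}$$

(c) For the scaled metric with $\eta=1/(8N^2)$, rounding the entries of $x^{(k)}$ gives $x^*$ for all $k\ge CN^2K^2\ln^2K$.

**Proof.** See Appendix A.4.

For the Euclidean metric, (3.4) gives a quasi-polynomial iteration bound. The next statement removes the need to be given the anchors.

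**Corollary 3.3.** Let the interior cells be occupied independently with a known probability $p$, where $K^{-1}\ln^{22}K\le p\le p_0$, and let the counts be exact. With probability tending to one as $K\to\infty$, uniformly in $p$, the scaled method succeeds in polynomially many arithmetic operations, in the following sense.

- If $p\le1/\sqrt{\ln K}$, one run with the anchors of Section 2.2 returns $x^*$ or its reflection.
- Otherwise, at most $K^2$ runs produce a list containing $x^*$. Checking the list against $F$ yields a point set with the observed distances.

**Proof.** See Appendix A.5.

### 3.2 Noisy recovery

Suppose that $F+w$ is observed in place of $F$, while $K$, $N$ and the anchors are correct.

**Theorem 3.4.** On the event of Lemma 3.1, run (2.3) on the data $F+w$ with $0<\eta\le1/(32N^2)$. For either metric, every $w$, and every $x^{(0)}\in\mathcal S$,

$$\|x^{(k)}-x^*\|_\nu^2\le\mu^k\|x^{(0)}-x^*\|_\nu^2+20K^2\rho^{-2}\|w\|_\omega^2.$$

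**Proof.** See Appendix A.6.

Counts of distances below $K-D$ do not enter the loss and may be corrupted arbitrarily. For the longest distances the bound is weak: it controls the central cells only if the errors in those counts are quasi-polynomially small. We do not claim robustness to substantial noise there.

### 3.3 The unweighted loss

In our notation, the squared Euclidean loss of [1] is

$$J_0(x)=\sum_{d<K}(G_d(x)-F_d)^2+\tfrac14(G_K(x)-F_K)^2.$$

A set of integers is a $B_3$ set if its sums of three elements, with repetitions allowed, are distinct apart from the order of the terms.

**Proposition 3.5.** Suppose that the points form a $B_3$ set, that $k$ of them are anchored, that the anchor pattern is not symmetric under reflection, and that $N>2048k^2$. Then $J_0$ has a local minimizer on $\mathcal S$ at which $J_0>0$. These hypotheses and Assumption A hold together, with probability tending to one, when $p=K^{-0.9}$ and $m=\lceil p^{-1}\ln^{21}(1/p)\rceil$.

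**Proof.** See Appendix A.7.

For these instances $J_0$ has a spurious local minimum, while $J$ is star-convex on the same polytope.

## 4 Conclusion

For anchored random point sets on a line, of density up to a small constant and with exact distance counts, a fixed reweighting turns the local guarantee for distance distribution matching into a global one. The constants and logarithmic exponents have not been optimized, and we make no claim about performance at practical sizes. Our argument uses the two ends of the line and does not cover loops or higher dimensions. The largest admissible density, and global convergence under substantial noise, are not settled here.

## A Proofs

We use one elementary property of the weights. For $d\ge2j$ we have $\omega(d)\le\omega(2j)(2j/d)^2$, and also $\omega(2j)\le j^{-4\ln2}\omega(j)$. Since $4\ln2>11/4$,

$$\sum_{d\ge2j}\omega(d)\le3j\,\omega(2j)\le3m^{-3/4}u(j)\qquad(j\ge m).\tag{A.1}$$

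The letters $\sigma,\tau$ range over $\{\mathsf L,\mathsf R\}$, and $\bar\sigma$ is the side opposite to $\sigma$.

### A.1 Lemma 2.1

**Proof.** Let $A$ and $B$ be the supports of $a^{\mathsf L}$ and $a^{\mathsf R}$ in $[0,2m)$. Then $\mathcal Y=(A+B)\cap[0,2m)$. Except with probability $Ce^{-q}$, both sets have a positive element below $m$.

Consider nontrivial integer relations $\sum_iz_i\Delta(i)=0$, with $\sum_i|z_i|\le5$, among occupied cells of depth in $[1,2m)$. Such a relation involves $r$ distinct cells, where $2\le r\le5$. There are at most $Cm^{r-1}$ candidates, each occupied with probability $p^r$. Except with probability $Cpq^4$, no such relation exists.

Work on these two events. The number $s$ lies in $A\cup B$, and after reflecting we may assume $s\in A$. Every $d\in B$ below $m$ then belongs to $\hat B$.

Conversely, suppose $d=\alpha+\beta$ and $d+s=\alpha'+\beta'$, with $\alpha,\alpha'\in A$ and $\beta,\beta'\in B$. If $\alpha\ne0$, the relation $\alpha+s+\beta-\alpha'-\beta'=0$ is nontrivial, because its coefficients on left cells of positive depth sum to at least one. Hence $\alpha=0$ and $d\in B$.

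Thus $\hat B=B\cap[0,m)$. The same argument with $s'\in B$ gives $\hat A=A\cap[0,m)$. ∎

### A.2 Two auxiliary lemmas

In this subsection $\ell$ is an integer, $p\le1/4$, and $n=p\ell\ge2$. Put $\xi_j^\sigma=a_j^\sigma-p$ for $1\le j<K$, and $\xi_j^\sigma=0$ otherwise. Define

$$\zeta^{\sigma\tau}(k)=\frac1n\sum_{j=1}^{\ell}\xi_j^\sigma\xi_{j+k}^\tau,$$

except that $\zeta^{\sigma\sigma}(0)$ is set to zero.

**Lemma A.1.** Let $W$ be an interval of at most $\ell$ integers, with $\ell<K/2$ and $\ell+\max W<K/2$. With probability at least $1-Cn^{-1/4}$,

$$\Big(\sum_{k\in W}\zeta^{\sigma\tau}(k)^4\Big)^{1/4}\le Cn^{-1/4}\big(p^{1/4}+n^{-1/8}\big).$$

**Proof.** Denote the left side by $f$. All the cells involved have depth below $K/2$, so the left and right variables are independent.

*The mean.* For fixed $k$, the products $\xi_j^\sigma\xi_{j+k}^\tau$ are centered and have second and fourth moments at most $p^2$. They are independent if $\sigma\ne\tau$. If $\sigma=\tau$ and $k\ne0$, the parity of $\lfloor j/|k|\rfloor$ splits them into two families, each consisting of independent terms. Therefore

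$$\mathbb Ef^4\le16\,\ell\,n^{-4}(\ell p^2+3\ell^2p^4)=16\,n^{-1}(n^{-1}+3p).$$

*The variance.* Choose $z$ supported on $W$ with $\|z\|_{4/3}\le1$ and $f=\langle z,\zeta^{\sigma\tau}\rangle$, taking $z_0=0$ if $\sigma=\tau$. With $z$ held fixed, this pairing is affine in each Bernoulli variable. Resampling one variable therefore lowers $f$ by at most the absolute value of the corresponding partial derivative. By the Efron–Stein inequality [16, Theorem 3.1], $\operatorname{Var}f$ is at most the expected squared Euclidean norm of the gradient of the pairing.

Let $\alpha$ be the restriction of $\xi^\sigma$ to $[1,\ell]$, and $\alpha'$ the restriction of $\xi^\tau$ to $W+[1,\ell]$. Differentiating in the two factors gives $1/n$ times a convolution of $z$ with $\alpha$ and a correlation of $z$ with $\alpha'$. Let hats denote Fourier series on the circle with its probability measure. By Parseval, Hölder and Hausdorff–Young,

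$$\|z*\alpha\|_2\le\|\hat z\|_4\|\hat\alpha\|_4\le\|\hat\alpha\|_4,$$

and similarly for $\alpha'$. At each frequency, $\hat\alpha$ and $\hat\alpha'$ are sums of at most $2\ell$ independent centered terms, and their fourth absolute moments are at most $Cn^2$. Hence $\operatorname{Var}f\le C/n$.

Chebyshev's inequality now gives $\mathbb P(f>\mathbb Ef+n^{-3/8})\le Cn^{-1/4}$. ∎

The next lemma bounds the $\ell_1$ mass that a random set can capture from a combination of flat vectors. No factor $\ln\ell$ appears, which is what permits constant density.

**Lemma A.2.** Let $v_j\in\mathbb R^\ell$ be finitely many fixed vectors with $\|v_j\|_4\le\gamma n^{-1/4}$. Assign each a positive integer cost $c_j$, with at most $2\ell$ indices of any one cost. Let $X$ contain each of the $\ell$ coordinates independently with probability $p$. With probability at least $1-Cn^{-1/4}$, every $g=\sum_jh_jv_j$ satisfies

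$$\sum_{i\in X}|g_i|\le8p\|g\|_1+C\gamma\ln(1/p)\sum_jc_j|h_j|.$$

**Proof.** By homogeneity assume $\sum_jc_j|h_j|=1$. Then $\|g\|_\infty\le\gamma n^{-1/4}$. For integers $\alpha\ge0$ with $2^\alpha\le n^{3/4}$, set

$$s_\alpha=2^\alpha\gamma/n,\qquad k_\alpha=\lceil n2^{-4\alpha/3}\rceil,\qquad\lambda_\alpha=\ln(e\ell/k_\alpha).$$

Note that $k_\alpha\le2n2^{-4\alpha/3}\le\ell$. We first fix $\alpha$ and drop the subscript.

*Approximation.* Draw $k$ independent vectors, each equal to $\operatorname{sign}(h_j)v_j$ with probability $|h_j|$ and to zero with the remaining probability. Let $\tilde g$ be their average. Computing fourth moments coordinatewise gives

$$\mathbb E\|\tilde g-g\|_4^4\le48\gamma^4/(nk^2).$$

The expected total cost of the draws is $k$. By Markov's inequality, some outcome has cost at most $3k$ and satisfies $\|\tilde g-g\|_4^4\le144\gamma^4/(nk^2)$. This outcome belongs to the deterministic set

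$$\mathcal N=\Big\{k^{-1}\sum_jz_jv_j:\ z_j\in\mathbb Z,\ \sum_jc_j|z_j|\le3k\Big\}.$$

It differs from $g$ by more than $s/4$ on at most $Cn^3k^{-2}2^{-4\alpha}\le Ck$ coordinates.

*Counting.* Since $\lambda\ge1$,

$$|\mathcal N|\le e^{3k\lambda}\prod_j\sum_{z\in\mathbb Z}e^{-\lambda c_j|z|}\le\exp(3k\lambda+C\ell e^{-\lambda})\le e^{Ck\lambda}.$$

Every fixed set $S$ satisfies $\mathbb Ee^{|X\cap S|}\le e^{2p|S|}$. Apply this to the sets $S=\{i:|\tilde g_i|>3s/4\}$ with $\tilde g\in\mathcal N$. Except with probability $e^{-k\lambda}\le1/\ell$, all of them satisfy $|X\cap S|\le2p|S|+Ck\lambda$.

Outside the $Ck$ exceptional coordinates, $\{|g|>s\}\subset S\subset\{|g|>s/2\}$. Hence, simultaneously for all normalized $h$,

$$|X\cap\{|g|>s\}|\le2p\,|\{|g|>s/2\}|+Ck\lambda.\tag{A.2}$$

*Summation.* There are at most $C\ln n$ levels. With the stated probability, (A.2) holds at all of them and $|X|\le2n$. Using $|g_i|\le s_0+\sum_\alpha s_\alpha\mathbf 1\{|g_i|>s_\alpha\}$, we obtain

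$$\sum_{i\in X}|g_i|\le2\gamma+2p\sum_i\sum_{\alpha:\,s_\alpha<2|g_i|}s_\alpha+C\gamma\sum_\alpha2^{-\alpha/3}\big(\ln(1/p)+\alpha+1\big).$$

The middle term is at most $8p\|g\|_1$, and the other two total at most $C\gamma\ln(1/p)$. ∎

### A.3 Lemma 3.1

**Proof.** We bound the positive and negative parts of $h$ separately on blocks of depths, and then add the bounds with weights.

**Step 1: Blocks.** Define

$$m_0=m,\qquad\ell_t=\lceil m_t/\ln m_t\rceil,\qquad m_{t+1}=m_t+\ell_t,\qquad I_t=[m_t,m_{t+1}).$$

Put $n_t=p\ell_t$ and $u_t=u(m_t)$, and let $T$ be the last index with $m_T\le K/2$. The derivative of $-\ln u(s)$ is $(1+4\ln s)/s$. Since $m$ is large,

$$\ell_t\le\ell_{t+1}\le2\ell_t,\qquad\ell_t\le m_t/100,\qquad e^3\le u_t/u_{t+1}\le e^5,\qquad m_{T+3}\le0.6K.\tag{A.3}$$

Also $n_t\ge q/\ln m\ge\ln^{19}(1/p)$.

Write $r=\mathcal Ah$, which vanishes at $d<m$, and let $\mathcal R$ be the sum on the right of (3.2). Let $h_+$ and $h_-$ be the positive and negative parts of $h$, and set

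$$H_t^\pm=\sum_\sigma\sum_{j\in I_t}(h_j^\sigma)_\pm,\qquad H_t=H_t^++H_t^-,\qquad R_t=\sum_{d\in I_t}|r_d|,\qquad R_{-1}=0.$$

Every free cell is counted in some block with $t\le T$ at its own depth. Every cell is counted at most twice, and $u(j)\le u(\Delta(j))$. Therefore

$$\|h_\pm\|_u\le\sum_{t\le T}u_tH_t^\pm,\qquad\sum_{t\le T+1}u_tH_t^\pm\le C\|h_\pm\|_u,\qquad\sum_{t\le T+1}u_tR_t\le C\mathcal R.\tag{A.4}$$

In Steps 2–4 we fix $t\le T$ and write $\ell=\ell_t$ and $n=n_t$. None of the events used there depends on $h$.

**Step 2: The positive part.** Consider the windows $(k\ell,(k+1)\ell]$ that meet $[1,m_t+2\ell]$. There are at most $C\ln m_t$ of them. By Chernoff's bound, except with probability $Ce^{-n/8}\ln m_t$, each contains between $n/2$ and $2n$ ones of each sequence $a^\sigma$.

Sum $r_d$ over $m_t\le d<m_t+2\ell$. The coefficient of $h_j^\sigma$ in this sum is the number of ones of $a^{\bar\sigma}$ in $[m_t-j,\,m_t+2\ell-j)$. It lies between $0$ and $7n$, and it vanishes for $j\ge m_t+2\ell$. For $j\in I_t$ the interval contains $[1,\ell]$, so the coefficient is at least $n/2$. Hence

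$$H_t^+\le2(R_t+R_{t+1})+14\sum_{s\le t+1}H_s^-.\tag{A.5}$$

**Step 3: A filter that isolates one side.** Fix $\sigma$. Let $\delta$ be the unit impulse at zero, and put

$$b=\lceil\sqrt n\rceil,\qquad\pi=\delta-b^{-1}\mathbf 1_{[0,b)},\qquad\phi=n^{-1}\xi^{\bar\sigma}\mathbf 1_{[1,\ell]},\qquad\theta=n\|\phi\|_2^2.$$

The count in the first window gives $\frac14\le\theta\le3$, $\|\phi\|_1\le3$ and $\|\phi\|_4\le2n^{-3/4}$. For $i\in I_t$ define

$$y_i=\sum_{j=1}^\ell\phi_j(\pi*r)_{i+j}.$$

Since $\|\pi\|_1\le2$ and $b\le\ell/2$,

$$\|y\|_1\le6(R_{t-1}+R_t+R_{t+1}).\tag{A.6}$$

Expanding $r$ gives

$$y_i=\sum_\tau\sum_j\Psi^\tau(i-j)\,h_j^\tau,\qquad\Psi^\tau(k)=\sum_{j=1}^\ell\phi_j(\pi*a^{\bar\tau})_{j+k}.$$

Here $|\Psi^\tau(k)|\le3$, and $\Psi^\tau(k)=0$ for $k<-\ell$.

At indices below $K$ we have $a^{\bar\tau}=\xi^{\bar\tau}+p\mathbf 1_{[0,\infty)}+(1-p)\delta$. The sequence $\pi*\mathbf 1_{[0,\infty)}$ is supported on $[0,b)$ and takes values in $[0,1]$. Thus $\pi*a^{\bar\tau}=\pi*\xi^{\bar\tau}+\chi$ at those indices, where $\|\chi\|_1\le pb+2$. For $k\le m_t/2+\ell$ it follows that

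$$V^\tau(k):=\Psi^\tau(k)-\theta\mathbf 1_{\{\tau=\sigma\}}\delta_k=-\frac\theta b\mathbf 1_{\{\tau=\sigma\}}\mathbf 1_{[0,b)}(k)+(\pi*\zeta^{\bar\sigma\bar\tau})(k)+\sum_j\phi_j\chi_{j+k}.$$

The sequence $\zeta^{\bar\sigma\bar\tau}$ vanishes for $k\le-\ell$. Cover $(-\ell,m_t/2+\ell]$ by at most $C\ln m_t$ consecutive intervals of length $\ell$, shortening the last, and apply Lemma A.1 to each.

Except with probability $Cn^{-1/4}\ln m_t$, Young's inequality then bounds the $\ell_4$ norm of $V^\tau$, on any $\ell$ consecutive shifts $k\le m_t/2+\ell$, by

$$3b^{-3/4}+Cn^{-1/4}(p^{1/4}+n^{-1/8})+2(pb+2)n^{-3/4}\le\gamma n^{-1/4},\qquad\gamma=C(p^{1/4}+n^{-1/8}).\tag{A.7}$$

**Step 4: The negative part.** For $m_t/2\le j<m_t+2\ell$, define the vector and cost

$$v_{\tau,j}=\big(V^\tau(i-j)\big)_{i\in I_t},\qquad c_{\tau,j}=1+\big\lfloor(m_t+2\ell-1-j)/\ell\big\rfloor.$$

At most $2\ell$ indices share a cost. If $j\in I_s$, then $s\le t+1$ and $c_{\tau,j}\le t+2-s$. We can write

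$$y=\theta h^\sigma|_{I_t}+g+f,\qquad g=\sum_{\tau,j}h_j^\tau v_{\tau,j},\qquad\|f\|_1\le3\ell\sum_\tau\sum_{j<m_t/2}|h_j^\tau|,\tag{A.8}$$

where $f$ collects the terms with $j<m_t/2$.

The vectors $v_{\tau,j}$, and the events used to prove (A.7), depend only on cells of depth at most $m_t/2+2\ell$. The set $X=\{i\in I_t:a_i^\sigma=1\}$ depends only on cells of depth at least $m_t-\ell$. By (A.3) these two collections of cells are disjoint. We may therefore condition on the first and apply Lemma A.2 to $X$, at a further cost of $Cn^{-1/4}$ in probability.

The negative entries of $h^\sigma|_{I_t}$ lie in $X$. By (A.8),

$$\theta\sum_{i\in X}|h_i^\sigma|\le\|y\|_1+\|f\|_1+\sum_{i\in X}|g_i|,\qquad\|g\|_1\le\|y\|_1+\|f\|_1+3H_t.$$

Insert Lemma A.2 and (A.6), and add the inequalities for the two sides. This gives

$$H_t^-\le C(R_{t-1}+R_t+R_{t+1})+\varepsilon\sum_{s\le t+1}(t+2-s)H_s+C\ell_t\sum_\tau\sum_{j<m_t/2}|h_j^\tau|.\tag{A.9}$$

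Because $n\ge\ln^{19}(1/p)$, we may take, for all $t$,

$$\varepsilon=C\big(p^{1/4}\ln(1/p)+\ln^{-11/8}(1/p)\big).$$

This tends to zero with $p$.

**Step 5: Summing over blocks.** At most $C(j+2)\ln m$ blocks have $2^jm\le m_t<2^{j+1}m$. Each of them has $\ln m_t\le(j+2)\ln m$ and $n_t\ge2^jq/((j+2)\ln m)$. The total failure probability is at most

$$C\sum_tn_t^{-1/4}\ln m_t\le Cq^{-1/4}\ln^{9/4}m\le Cq^{-11/80}\le q^{-1/8}.$$

On the remaining event, multiply (A.5) and (A.9) by $u_t$ and sum over $t\le T$. The geometric decay in (A.3) gives

$$\sum_{t\ge\max(s-1,0)}(t+2-s)u_t\le Cu_s.$$

For the last term of (A.9), inequality (A.1) gives

$$\sum_{t:\,m_t>2j}\ell_tu_t\le C\sum_{d\ge2j}u(d)\le Cm^{-3/4}u(j).$$

Together with (A.4), these estimates yield

$$\|h_+\|_u\le C\mathcal R+C\|h_-\|_u,\qquad\|h_-\|_u\le C\mathcal R+C(\varepsilon+m^{-3/4})\|h\|_u.$$

Hence $\|h\|_u\le C\mathcal R+C(\varepsilon+m^{-3/4})\|h\|_u$. If $p_0$ is small enough, the last coefficient is at most $1/2$, and (3.2) follows. ∎

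### A.4 Theorem 3.2

**Proof.** As in [1], we compare the linear and quadratic parts of the residual. Let $x\in\mathcal S$ and $h=x-x^*$, and now write $r=G(x)-F$.

**Step 1: Star-convexity.** Lemma 3.1 applies to $h$. By Cauchy–Schwarz, and because $m$ is large,

$$\|h\|_u\le C\Big(\sum_{d\ge m}d^{-2}\Big)^{1/2}\|\mathcal Ah\|_\omega\le\|\mathcal Ah\|_\omega.$$

For the quadratic part,

$$\|\mathcal Qh\|_\omega\le\sum_{\substack{i,j\ge m\\ i+j\le K}}\omega(i+j)\,|h_i^{\mathsf L}|\,|h_j^{\mathsf R}|.$$

In each term, the smaller index is at most $K/2$ and so equals the depth of its cell. Bound the factor with the larger index by one and sum over that index using (A.1). We get

$$\|\mathcal Qh\|_\omega\le6m^{-3/4}\|h\|_u\le\tfrac13\|\mathcal Ah\|_\omega.$$

By (3.1), it follows that

$$\|r\|_\omega\ge\tfrac23\|\mathcal Ah\|_\omega\ge\tfrac23\|h\|_u,\qquad\|\mathcal Qh\|_\omega\le\tfrac12\|r\|_\omega.\tag{A.10}$$

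The derivative of $G$ satisfies $G'(x)h=r+\mathcal Qh$. Therefore

$$\langle\nabla J(x),h\rangle=\langle r,r+\mathcal Qh\rangle_\omega\ge\tfrac12\|r\|_\omega^2=J(x)\ge\tfrac29\|h\|_u^2.$$

At a stationary point of $J$ on $\mathcal S$ the left side is nonpositive, so $h=0$. This proves (a).

**Step 2: Contraction.** For $v$ supported on the free cells, $G'(x)v=x^{\mathsf R}*v^{\mathsf L}+x^{\mathsf L}*v^{\mathsf R}$. For free $i$ and $j\ge0$ we have $\omega(i+j)\le\omega(\Delta(i))\le\nu_i$. Young's inequality and $\|x\|_1=N$ give $\|G'(x)v\|_\omega\le2N\|v\|_\nu$. By duality,

$$\|\mathrm{diag}(\nu)^{-2}\nabla J(x)\|_\nu\le2N\|r\|_\omega.\tag{A.11}$$

Also $\|h\|_u\ge(2\rho/K)\|h\|_\nu$, so

$$J(x)\ge\frac{\rho^2}{2K^2}\|h\|_\nu^2.\tag{A.12}$$

The projection is nonexpansive and fixes $x^*$. For $\eta\le1/(8N^2)$, the next error $h'$ therefore satisfies

$$\|h'\|_\nu^2\le\|h\|_\nu^2-2\eta J(x)+8\eta^2N^2J(x)\le\|h\|_\nu^2-\eta J(x)\le\mu\|h\|_\nu^2.$$

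This proves (b).

For the scaled metric, $\|h\|_\infty\le\|h\|_\nu/\omega(K/2)$ and the initial error has norm at most $\sqrt{2N}$. Since $\ln(1/\omega(K/2))\le2\ln^2K$, every entry of the error is below $1/2$ in absolute value after $CN^2K^2\ln^2K$ iterations. This proves (c). ∎

### A.5 Corollary 3.3

**Proof.** If $p\le1/\sqrt{\ln K}$, take $m=\lceil p^{-1}\ln^{21}(1/p)\rceil$. For large $K$ Assumption A holds, and $q\to\infty$ and $pq^4\to0$ uniformly. Apply Lemma 2.1, and apply Theorem 3.2(c) to both $x^*$ and its reflection, which has the same distribution.

Otherwise take $m=\lfloor\log_2K\rfloor$. Then $q\ge\sqrt{\ln K}\ge\ln^{20}m$ for large $K$. There are at most $4^m\le K^2$ anchor patterns. Run the prescribed number of iterations for each pattern whose feasible set is nonempty. By Theorem 3.2(c), the correct pattern returns $x^*$ with probability at least $1-q^{-1/8}$. ∎

### A.6 Theorem 3.4

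**Proof.** Let $\tilde J$ be the loss for the data $F+w$, and keep $r=G(x)-F$. By (A.10) and the argument for (A.11),

$$\langle\nabla\tilde J(x),h\rangle\ge\tfrac12\|r\|_\omega^2-\tfrac32\|w\|_\omega\|r\|_\omega,$$

$$\|\mathrm{diag}(\nu)^{-2}\nabla\tilde J(x)\|_\nu^2\le8N^2\big(\|r\|_\omega^2+\|w\|_\omega^2\big).$$

Use $8N^2\eta\le1/4$ and $3\|w\|_\omega\|r\|_\omega\le\frac14\|r\|_\omega^2+9\|w\|_\omega^2$. With (A.12), the next error satisfies

$$\|h'\|_\nu^2\le\|h\|_\nu^2-\eta J(x)+10\eta\|w\|_\omega^2\le\mu\|h\|_\nu^2+10\eta\|w\|_\omega^2.$$

Summing the geometric series finishes the proof. ∎

### A.7 Proposition 3.5

**Proof.** Let $\bar x$ be the reflection of $x^*$, with support $\bar X$. It has the same distance counts, but $\bar x\notin\mathcal S$. Let $\Gamma$ be the adjacency matrix of the graph that joins two distinct cells when their distance is observed.

The $B_3$ property makes all positive distances distinct. On $\bar X$ we have $(\Gamma\bar x)_i=N-1$. If $i\notin\bar X$ is adjacent to $v\in\bar X$, then $i=v+v'-v''$ with $v',v''\in\bar X$ and $v''\notin\{v,v'\}$. By the $B_3$ property, $i$ determines the pair $\{v,v'\}$. Hence $(\Gamma\bar x)_i\le2$ outside $\bar X$.

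For $x\in\mathcal S$, put $h=x-\bar x$ and $t=\|h\|_1/2>0$. The vector $h$ has negative mass $t$ on $\bar X$ and positive mass $t$ elsewhere. If $t\le N/8$, then

$$\sum_{d<K,\ F_d=1}\big(F_d-G_d(x)\big)=-h^T\Gamma\bar x-\tfrac12h^T\Gamma h\ge(N-3)t-2t^2\ge Nt/2.$$

The sum has fewer than $N^2/2$ terms, so $J_0(x)\ge t^2/2$. Thus $J_0$ is positive on the compact set $\mathcal S\cap\{t\le N/8\}$, and it is at least $N^2/128$ where $t=N/8$.

Let $x'$ agree with $x^*$ on the anchored cells and with $\bar x$ elsewhere. Then $x'\in\mathcal S$ and $\|x'-\bar x\|_1\le2k$. Young's inequality gives $\|G(x')-F\|_2\le4k\sqrt N$, so

$$J_0(x')\le16k^2N<N^2/128.$$

The minimum of $J_0$ over the compact set is therefore attained where $t<N/8$. Such a point is a local minimizer on $\mathcal S$ with positive loss.

Finally, let $p=K^{-0.9}$ and take the stated $m$, so that Assumption A holds for large $K$. A violation of the $B_3$ property is a nontrivial relation involving $r$ interior points, $1\le r\le6$, and possibly the endpoints. The expected number of violations is at most $C\sum_{r\le6}K^{r-1}p^r=O(K^{-0.4})$. With probability tending to one, $N\ge K^{0.1}/2$, $k\le3q=O(\ln^{21}K)$, and the anchor pattern is asymmetric. ∎
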